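\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Bundling Customers on a Network:\\ How Overlapping Trust Shapes Seller Profit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digital good is sold to customers who belong to overlapping rational
groups. Mossel and Tamuz asked how the optimal auction depends on this
network. We study their question for independent, regular valuations with
densities bounded above and below. Auctions must be Bayesian truthful for
every group and voluntary for groups and individuals, and they may pay
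rebates.

On every network with groups of bounded size we determine, up to constant
factors, both the gain over Myerson's profit and the shortfall from full
surplus. For identically distributed valuations we go further. On graphs we
give an explicit auction and characterize the networks on which it is
asymptotically optimal. On $d$-regular graphs we find the sharp gain per
customer as $d\to\infty$, which has order $1/d$. When each customer lies in
$d$ groups of large size $k$, any two sharing at most one member, we find the
limiting profit. Full surplus is approached if and only if $\log d=o(k)$.
\end{abstract}

\section{Introduction}

\subsection{Selling to one group}
A seller of a digital good who faces independent, selfish customers can do no
better than to post a price to each of them~\cite{myerson}. Mossel and
Tamuz~\cite{mt} observed that this changes when customers trust each other.
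They call a group \emph{rational} if it accepts a joint offer whenever its
members can divide the cost to everyone's advantage. They show that rational
pairs yield strictly more than Myerson's profit, and that a large rational
group can be made to pay almost its entire expected valuation.

A rational group behaves like one buyer of several goods. Hence, as they
acknowledge, the mathematics of disjoint groups is that of product bundling
(cf.~\cite{mmw,armstrong,ddt}). Bundling customers becomes a different problem
when a person belongs to several groups, say a household and a workplace.
Their paper ends by asking for the optimal auction in that case, and for its
relation to the structure of the network.

\subsection{Selling to overlapping groups}
Let $n$ customers have valuations uniform on $[0,1]$, and let every pair of
friends be rational. Individual prices earn $n/4$, and nothing earns more than
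$n/2$. If the customers form disjoint couples then bundling earns more than
$0.27n$.

Now suppose that one customer is everybody's only friend. The seller can
charge the others their full valuations and pay her a commission on each sale.
Whatever a friend saves by lying comes out of her commission, so the two have
no joint reason to lie. Her expected commission can be kept bounded, and the
seller earns $n/2-O(1)$ although no three people trust each other. If instead
all pairs are friends, we will see that the optimal profit is only
$n/4+1/64+o(1)$. Thus pairwise trust can be worth almost everything or almost
nothing.

The question in~\cite{mt} comes without a formal model. We use Myerson's, with
groups in place of individuals: no group, knowing its own valuations, should
gain by misreporting them or by leaving. A customer may always leave on her
own, but she lies only in the interest of one of her groups.

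Coalitional constraints are familiar from the study of collusion. Goldberg and
Hartline~\cite{gh} show that dominant strategy truthfulness for all
coalitions, single customers included, essentially forces posted prices.
Positive results are known for privately informed colluders~\cite{ck} and for
efficient allocation~\cite{cm,safronov}. Guo and Yannelis~\cite{gy} show that
knowing which coalitions can form may help a designer, and Coviello, Chen and
Franceschetti~\cite{ccf} compute stable ways to share given group discounts.
To our knowledge, earlier work does not determine the optimal profit for a
prescribed network of overlapping groups.

\subsection{Results}
We assume independent valuations that satisfy the smoothness and regularity
conditions of Section~\ref{sec:conditions}. Our main result is that, for
groups of bounded size, the optimal profit is governed by a convex program
over the \emph{fractional matchings} of the network. The seller approaches
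full surplus exactly when the largest family of disjoint groups has size
$o(n)$. It gains only $o(n)$ over Myerson exactly when there is an almost
perfect fractional matching that is thinly spread.

For graphs with identically distributed valuations the program yields an
explicit auction. It is Myerson's, with each customer's information rent
discounted by a factor that depends only on her position in the graph. We
determine precisely when this auction is optimal up to $o(n)$.

Still with identical distributions, we obtain sharp asymptotics in two cases.
On regular graphs of large degree the optimal gain is attained, to leading
order, by a small discount for each friend who buys. For large groups that
overlap regularly, and pairwise in at most one customer, the profit is given
by a minimax over a relative entropy ball. With uniform valuations and groups
of size $k$, the gain per customer vanishes once each belongs to about $2^k$
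groups.

\section{Model}
Customer $i\in[n]$ has a valuation $V_i\in[0,1]$ with distribution function
$F_i$ and density $f_i$. Items cost nothing to produce. The \emph{full
surplus} is $\mu=\sum_i\E V_i$. A \emph{network} is a family $\G$ of nonempty
subsets of $[n]$, called groups, whose union is $[n]$. It is known to the
seller. If all groups are pairs we call it a \emph{graph}.

\subsection{Auctions}
Given reports $v\in[0,1]^n$, customer $i$ receives an item with probability
$x_i(v)$ and pays $P_i(v)$. These functions are bounded and measurable. The
payment includes any sharing of costs, and may be negative. Her utility is
$C_i(v)=v_ix_i(v)-P_i(v)$. For $S\subseteq[n]$ let
\[
 X_S(v_S)=\big(\E[x_i\mid V_S=v_S]\big)_{i\in S},\qquad
 C_S(v_S)=\E\Big[\sum_{i\in S}C_i\;\Big|\;V_S=v_S\Big],
\]
and abbreviate $X_{\{i\}}$ to $X_i$. Conditional expectations are always
defined pointwise, by integrating out the other coordinates. We call $(x,P)$
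an \emph{auction} if the following hold.
\begin{enumerate}
\item For all $S\in\G$ and $v,v'\in[0,1]^S$,
\begin{equation}\label{eq:ic}
 C_S(v)\ge C_S(v')+X_S(v')\cdot(v-v').
\end{equation}
The right side is the group's utility when it has valuations $v$ and reports
$v'$.
\item $C_S\ge0$ whenever $S$ is a group or a single customer.
\end{enumerate}
An auction is \emph{safe} if $C_i(v)\ge0$ for all $i$ and $v$, so that nobody
ever pays more than the value of what she gets. Let $u(\G)$ be the supremum of
the profit $\sum_i\E P_i$ over all auctions. If the groups are the single
customers this is Myerson's profit, which we denote by $u^s$. If the groups
are disjoint, the bundling strategies of~\cite{mt} are safe auctions.

We adopt one convention. If for some customer $i$ the equations
\begin{equation}\label{eq:shares}
 \sum_{j\in S\setminus\{i\}}c_{ij}=1\qquad\text{for all groups }S\ni i
\end{equation}
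have no real solution, we add $\{i\}$ to $\G$. This does not change the set of
auctions (see Section~\ref{sec:duality}). Nothing is added when all groups
have the same size.

\subsection{Fractional matchings}
A \emph{fractional matching} $w$ assigns weights $w_S\ge0$ to the groups so
that each customer's \emph{load} $\lambda_i=\sum_{S\ni i}w_S$ is at most one.
For $i\ne j$ let $w_{ij}=\sum_{S\supseteq\{i,j\}}w_S$. The \emph{energy} of
$w$ is
\[
 \En(w)=\sum_{i<j}w_{ij}^2 .
\]
All minima and maxima over $w$ are over fractional matchings.

\subsection{Sales strategies}
\subsubsection{Weighted thresholds}
Let $h_i=(1-F_i)/f_i$. Following Myerson and Satterthwaite~\cite{ms}, we weight
the rent term in the virtual valuation. For $\lambda\ge0$ let
\[
 \psi_i^\lambda(v)=v-\lambda h_i(v),\qquad
 R_i(\lambda)=\E\big[\psi_i^\lambda(V_i)_+\big].
\]
Under the conditions below, for $\lambda\le 1$ the function $\psi_i^\lambda$
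has a unique zero $r_i(\lambda)$. Myerson's price is $r_i(1)$, and
$\sum_iR_i(1)=u^s$ while $\sum_iR_i(0)=\mu$. We drop the index $i$ when the
distributions are identical.

\subsubsection{The commission auction}
Let $\G$ be a graph and let the distributions be identical. Among the load
vectors of fractional matchings, let $\lambda^*$ be the one nearest to
$(1,\ldots,1)$ in Euclidean distance.\footnote{Egalitarian vectors of this
kind appear in the matching theory of Bogomolnaia and Moulin~\cite{bm}.} Call
$i$ a \emph{client} if $\lambda_i^*<1$ and a \emph{broker} otherwise. Put
$g_i(v)=(v-r(\lambda_i^*))_+$ and $s_i=\E g_i(V_i)$.

Customer $i$ receives an item if and only if $v_i\ge r(\lambda^*_i)$. In that
case she pays $v_i$ if she is a client and $r(1)$ if she is a broker. In
addition, let $I_j$ be the set of clients adjacent to broker $j$. If
$I_j\ne\emptyset$, let $e_j=\max_{i\in I_j}s_i$ and pay $j$ the commission
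\[
 e_j+\sum_{i\in I_j}\big(g_i(v_i)-s_i\big)
 \qquad\text{or}\qquad
 e_j\prod_{i\in I_j}\Big(1+\frac{g_i(v_i)-s_i}{e_j}\Big).
\]
We call these the \emph{additive} and \emph{multiplicative} versions. If
$I_j=\emptyset$ there is no commission and $e_j=0$.

\section{Results}
\subsection{Smoothness and regularity conditions}\label{sec:conditions}
The following are assumed in all statements, for a fixed $\delta\in(0,1)$.
\begin{enumerate}
\item The valuations are independent.
\item Each $f_i$ is continuously differentiable and $\delta\le f_i\le1/\delta$
on $[0,1]$.
\item Each virtual valuation satisfies $\delta\le(\psi_i^1)'\le1/\delta$ on
$[0,1]$.
\end{enumerate}
Differentiability of $f_i$ and the third condition, a uniform version of
Myerson's regularity, are not assumed in~\cite{mt}.

\subsection{Theorem statements}
Let $m(\G)$ be the largest number of pairwise disjoint groups. For $\kappa>0$
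let
\[
 \Gamma_\kappa(\G)=\min_w\Big\{\sum_i\big(R_i(\lambda_i)-R_i(1)\big)
 +\kappa\,\En(w)\Big\}.
\]

\begin{theorem}\label{thm:main}
For every $k$ and $\eps>0$ there are positive constants $c=c(k,\delta)$ and
$K=K(k,\delta,\eps)$ such that every network with groups of size at most $k$
satisfies
\begin{equation}\label{eq:main}
 \Gamma_c(\G)\le u(\G)-u^s\le(1+\eps)\,\Gamma_K(\G).
\end{equation}
Moreover, up to factors that depend only on $k$ and $\delta$,
\begin{equation}\label{eq:orders}
 u(\G)-u^s\asymp\min_w\Big\{\sum_i(1-\lambda_i)+\En(w)\Big\},
 \qquad \mu-u(\G)\asymp m(\G).
\end{equation}
\end{theorem}
The constants depend neither on $n$ nor on how many groups a customer joins.
The two terms of $\Gamma_\kappa$ correspond to two sources of profit:
commissions where loads are below one, and bundling where weight is
concentrated. The next theorem says when commissions suffice.

\begin{theorem}\label{thm:commission}
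Let $\G$ be a graph and let the distributions be identical.
\begin{enumerate}
\item Both versions of the commission auction are auctions with profit
$\sum_iR(\lambda_i^*)$. In the additive version truth is a dominant strategy
for every group. The multiplicative version is safe.
\item This profit is the maximum over auctions in which each $x_i$ depends on
$v_i$ alone.
\item Along a sequence of graphs, $u(\G)=\sum_iR(\lambda^*_i)+o(n)$ if and only
if
\[
 \min_w\Big\{\sum_i(\lambda_i-\lambda_i^*)^2+\En(w)\Big\}=o(n).
\]
\end{enumerate}
\end{theorem}
For example, take uniform valuations, so that $r(\lambda)=\lambda/(1+\lambda)$
and $R(\lambda)=1/(2+2\lambda)$. On the complete bipartite graph with sides
$t$ and $2t$ the loads $\lambda^*$ are $1$ and $1/2$, and they are attained
with energy $1/2$. The thresholds are $1/2$ and $1/3$, and
$u(\G)=11t/12+o(t)$, compared with $u^s=9t/12$.

On a regular graph all customers are brokers, and the gain comes from
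bundling.

\begin{theorem}\label{thm:regular}
Fix a common distribution $F$, and let $p=r(1)$, $q=1-F(p)$ and
$b=f(p)\,(\psi^1)'(p)$. As $d\to\infty$, uniformly over $d$-regular graphs,
\[
 \frac{u(\G)}n=pq+\frac{q^3}{8b(1-q)}\cdot\frac1d+o\Big(\frac1d\Big).
\]
The same holds if only safe auctions are allowed.
\end{theorem}
For uniform valuations the first two terms are $1/4+1/(64d)$.

Finally we let the groups grow. A \emph{$(k,d)$-network} is one in which each
group has $k$ members, each customer lies in $d$ groups, and distinct groups
share at most one member. The axis-parallel lines of $[k]^d$ are an example.
For $\alpha\ge0$ let
\[
 \Psi(\alpha)=\min_{\nu:\ \KL(\nu\|F)\le\alpha}\ \max_{r\in[0,1]}
 \Big\{r(1-F(r))+\E_\nu(V-r)_+\Big\},
\]
where $\nu$ is a distribution on $[0,1]$ and $\KL$ is relative entropy.

\begin{theorem}\label{thm:large}
Fix a common distribution $F$ and take $(k,d)$-networks with $k\to\infty$. If
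$(\log d)/k\to\alpha<\infty$ then $u(\G)/n\to\Psi(\alpha)$. Moreover,
$u(\G)/\mu\to1$ if and only if $\log d=o(k)$. Both statements hold also if
only safe auctions are allowed. For uniform $F$, $\Psi(\alpha)$ equals
Myerson's $1/4$ if and only if $\alpha\ge\log2$.
\end{theorem}

\section{Proofs}
We first collect some estimates. For $\lambda\in[0,1]$ the function
$\psi_i^\lambda$ is a convex combination of $v$ and $\psi_i^1$, so its slope
lies in $[\delta,1/\delta]$. It equals $1$ at $v=1$ and is at most
$-\lambda\delta$ at $v=0$. Hence $\lambda\delta^2\le r_i(\lambda)\le1-\delta$,
and implicit differentiation gives $r_i'\ge\delta^4$. Since
$R_i'(\lambda)=-\E(V_i-r_i(\lambda))_+$, it follows that
\begin{equation}\label{eq:R}
 -1\le R_i'\le-\delta^3/2,\qquad R_i''\ge\delta^6\qquad\text{on }[0,1].
\end{equation}

\subsection{Duality}\label{sec:duality}
A \emph{plan} consists of an allocation rule $x$ and functions
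$A_S:[0,1]^S\to[0,\infty)$, $S\in\G$, that satisfy~\eqref{eq:ic} in place of
$C_S$. Plans form a convex set, and each auction gives a plan. In a plan $A_S$
is convex and Lipschitz, with subgradient $X_S$. Integrating out coordinates,
we see that for $T\subseteq S$ the function $\E[A_S\mid V_T]$ is convex with
subgradient $X_T$. It is therefore determined by $x$ up to an additive
constant. In particular $X_i$ is nondecreasing and
$\E[A_S\mid V_i=v]=\text{const}+\int_0^vX_i$ for $i\in S$.

This justifies our convention. If~\eqref{eq:shares} has no solution then there
are reals $t_S$, indexed by the groups containing $i$, with $\sum_St_S=1$ and
$\sum_{S\ni j}t_S=0$ for all $j\ne i$. So in any auction
\[
 C_{\{i\}}(v)=\sum_St_S\,\E[C_S\mid V_i=v]=\text{const}+\int_0^vX_i,
\]
and~\eqref{eq:ic} already holds for $\{i\}$.

Define the \emph{$w$-value} of a plan to be
$\sum_i\E[V_ix_i]-\sum_Sw_S\E A_S$, and let $L(w)$ be its supremum over plans.

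\begin{lemma}\label{lem:dual}
For every network, $u(\G)=\min_wL(w)$.
\end{lemma}
\begin{proof}
In an auction $\E C_i\ge0$, so
$\sum_i\E C_i\ge\sum_i\lambda_i\E C_i=\sum_Sw_S\E C_S$. Hence
$u(\G)\le L(w)$.

Conversely, fix a plan. By linear programming duality there are $y_i\ge0$ with
\[
 \sum_{i\in S}y_i\ge\E A_S\quad(S\in\G),\qquad
 \sum_iy_i=\max_w\sum_Sw_S\E A_S .
\]
Add nonnegative constants to the $A_S$ so that these inequalities become
equalities. For a nonempty subset $T$ of a group $S$ consider the Hoeffding
component
\[
 H_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\E[A_S\mid V_U].
\]
It does not depend on $S$, because $\E[A_S\mid V_U]-\E A_S$ is determined by
$x$. Put $H_T=0$ if $T$ lies in no group. Then
$A_S=\E A_S+\sum_{\emptyset\ne T\subseteq S}H_T$, and $\E[H_T\mid V_U]=0$
unless $T\subseteq U$.

If $\{j\}\in\G$ let $c_{jj}=1$ and $c_{ji}=0$ for $i\ne j$. Otherwise let
$c_{jj}=0$ and let $(c_{ji})_{i\neq j}$ solve~\eqref{eq:shares} for $j$. In
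both cases $\sum_{i\in S}c_{ji}=1$ for each group $S\ni j$. Choose the
payments so that
\[
 C_i=y_i+\sum_jc_{ji}H_{\{j\}}+\sum_{T\ni i,\ |T|\ge2}\frac{H_T}{|T|}.
\]
Then $C_S=A_S$ for $S\in\G$, and $C_{\{i\}}=y_i\ge0$ if $\{i\}\notin\G$. So
this is an auction. Its profit is $\sum_i\E[V_ix_i]-\sum_iy_i$, which is the
least $w$-value of the original plan. The $w$-value is affine in $w$ and in
the plan, and $w$ ranges over a polytope. The minimax theorem now gives
$u(\G)\ge\min_wL(w)$.
\end{proof}

\subsection{An upper bound}
We bound the groups' utilities by integration by parts, as is standard for one
buyer of several goods (cf.~\cite{ddt,cdw}). The point is that a customer's
many groups average out, much as few voters can be pivotal in an
election~\cite{as}.

Let $\ell_i\ge0$ be bounded with $\E\ell_i(V_i)=1$, and define its \emph{flux}
by $\tau_i(v)=f_i(v)^{-1}\int_0^v(\ell_i-1)f_i$. For Lipschitz $A$,
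\begin{equation}\label{eq:parts}
 \E\big[A(V_i)(1-\ell_i(V_i))\big]=\E\big[A'(V_i)\tau_i(V_i)\big].
\end{equation}
Let $\ell_{S,i}=\prod_{j\in S,\,j<i}\ell_j(V_j)$. Then
$\sum_{i\in S}(1-\ell_i)\ell_{S,i}=1-\prod_{i\in S}\ell_i\le1$. Multiplying by
$A_S\ge0$ and using~\eqref{eq:parts} gives
$\E A_S\ge\sum_{i\in S}\E[x_i\tau_i(V_i)\ell_{S,i}]$. So the $w$-value of any
plan is at most
\begin{equation}\label{eq:flow}
 \sum_i\E\big[x_i\,(V_i-\Lambda_i\tau_i(V_i))\big],
 \qquad\text{where }\Lambda_i=\sum_{S\ni i}w_S\ell_{S,i}.
\end{equation}
The variable $\Lambda_i$ is nonnegative, is independent of $V_i$, and has mean
$\lambda_i$.

The \emph{cutoff at $a$} is $\ell_i=\ind{v<a}/F_i(a)$. Its flux equals $h_i$
on $[a,1]$, and on $[0,a]$ it is
\[
 \tau_i(v)=\frac{F_i(v)(1-F_i(a))}{F_i(a)f_i(v)}.
\]
This flux is Lipschitz and is nonincreasing in $a$. It satisfies
$0\le\tau_i\le h_i$ and $\E[h_i-\tau_i]=\E[V_i\mid V_i<a]\le a$. Also,
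\begin{equation}\label{eq:steep}
 \tau_i(v)\ge\frac{\delta^3v}{2a}\ge4v
 \qquad\text{if }0\le v\le a\le\delta^3/8.
\end{equation}

\begin{lemma}\label{lem:upper}
Let groups have size at most $k$ and let $0<a\le\delta^3/8$. There is
$K=K(k,\delta,a)$ such that for all $w$,
\[
 L(w)\le\sum_iR_i(\lambda_i)+2a\sum_i\lambda_i(1-\lambda_i)+K\En(w).
\]
\end{lemma}
\begin{proof}
Use the cutoff at $a$ for every customer. The products $\ell_{S,i}$ have mean
one and are at most $(\delta a)^{-k}$. Two of them are independent unless
their groups share a member other than $i$. Hence
\begin{equation}\label{eq:var}
 \Var\Lambda_i\le(\delta a)^{-k}\sum_{j\ne i}w_{ij}^2 .
\end{equation}
Fix $i$ and drop it from the notation. By~\eqref{eq:steep}, for $t\ge0$,
\[
 (v-t\tau)_+\le(v-th)_++t(h-\tau)\ind{t<1/4}.
\]
So the $i$th term of~\eqref{eq:flow} is at most
$\E R(\Lambda)+a\,\E[\Lambda\ind{\Lambda<1/4}]$. The last expectation is at
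most $2\lambda(1-\lambda)$ if $\lambda\le1/2$, and at most $4\Var\Lambda$
otherwise, by Chebyshev's inequality. Next, for real $z$,
\[
 (\psi^\lambda-zh)_+\le\psi^\lambda_+-zh\ind{\psi^\lambda>0}
 +|z|h\ind{|\psi^\lambda|\le|z|h}.
\]
Since $h\le1/\delta$ and $\psi^\lambda(V)$ has density at most $\delta^{-2}$,
the last term has mean at most $2z^2\delta^{-4}$. Taking $z=\Lambda-\lambda$
gives $\E R(\Lambda)\le R(\lambda)+2\delta^{-4}\Var\Lambda$. Sum over $i$ and
apply~\eqref{eq:var}.
\end{proof}

\subsection{A lower bound}
To match the energy term, each customer's allocation must react to all her
friends at once while staying in $[0,1]$. For this we adapt the complex Riesz
products used for lacunary series (cf.~\cite{zygmund}).

\begin{lemma}\label{lem:riesz}
For each $k$ there is $B_k$ such that, in any dimension, some multilinear
polynomial $Q$ satisfies $|Q(z)|\le B_k$ for real $z$ with $\sum_jz_j^2\le1$,
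while $Q(z)-\sum_jz_j$ has only monomials of degree greater than $k$.
\end{lemma}
\begin{proof}
Solve the Vandermonde system $\sum_{l=1}^k\beta_ll^s=\ind{s=1}$,
$s=1,\ldots,k$, and let
\[
 Q(z)=\sum_{l=1}^k\beta_l\operatorname{Im}\prod_j\big(1+\sqrt{-1}\,lz_j\big).
\]
Expanding the products gives the claim about degrees. The $l$th product has
modulus at most $\exp(l^2\sum_jz_j^2/2)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let groups have size at most $k$. There is $c=c(k,\delta)>0$ such that
$L(w)\ge\sum_iR_i(\lambda_i)+c\,\En(w)$ for all $w$.
\end{lemma}
\begin{proof}
Fix a smooth nondecreasing $\sigma$ that is $0$ on $(-\infty,1/3]$ and $1$ on
$[2/3,\infty)$, and let $B\ge1$ bound $|\sigma'|$ and $|\sigma''|$. Set
\[
 \eta=\min\Big\{\frac1{2kB^2},\frac1{3BB_k}\Big\},\quad
 \theta=\frac{\eta\delta^6}{16},\quad
 t_i=\theta\Big(\sum_{j\ne i}w_{ij}^2\Big)^{1/2},\quad
 \eps_{ij}=\theta\eta w_{ij}.
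\]
Then $t_i\le\theta\sqrt k\le\delta/2$ and $\eps_{ij}\le\eta\min\{t_i,t_j\}$.
Write $r_i=r_i(\lambda_i)$.

If $t_i=0$ let $x_i=X_i=\ind{v_i\ge r_i}$. Such a customer has all $w_{ij}=0$
and is omitted from the pair terms below. If $t_i>0$, let $X_i$ be $0$ up to
$r_i$, $1$ from $r_i+t_i$ on, and linear in between. Let
\[
 \sigma_i(v)=\sigma\Big(\frac{v-r_i}{t_i}\Big),\qquad
 q_i=\E\sigma_i(V_i)\ge\delta^2/2,\qquad Y_i=\sigma_i-q_i .
\]
For each group define
\[
 A_S(v)=\sum_{i\in S}\int_0^{v_i}X_i
 +\sum_{\{i,j\}\subseteq S}\eps_{ij}\big(Y_i(v_i)Y_j(v_j)-q_iq_j\big),
\]
so that $A_S(0)=0$.

\begin{enumerate}
\item \emph{$A_S$ is convex.} Customers with $t_i=0$ contribute separate
convex terms. The rest of $A_S$ is continuously differentiable and piecewise
smooth. Given a direction $y$, put
$\zeta_i=y_it_i^{-1/2}\ind{r_i<v_i<r_i+t_i}$. In this direction the first sum
has second derivative $\sum_i\zeta_i^2$. The second derivative of the term of
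$\{i,j\}$ has absolute value at most $\eta B^2(|\zeta_i|+|\zeta_j|)^2$. These
add up to at most $2k\eta B^2\sum_i\zeta_i^2\le\sum_i\zeta_i^2$.

\item \emph{One allocation rule realizes all the gradients.} For $t_i>0$ let
\[
 x_i(v)=X_i(v_i)+\eta B\,Q(z),\qquad
 z_j=\frac{\eps_{ij}\sigma_i'(v_i)Y_j(v_j)}{\eta B}\quad(j\ne i).
\]
Here $\sum_jz_j^2\le1$, so $|\eta BQ(z)|\le1/3$. Also $z=0$ unless
$X_i(v_i)\in[1/3,2/3]$. Thus $x_i\in[0,1]$. Given $v_i$, the $z_j$ are
independent with mean zero. Conditioning on $V_S$, for a group $S\ni i$,
therefore removes every monomial that involves a customer outside $S$. This
includes all monomials of degree greater than $k$. Hence
\[
 \E[x_i\mid V_S=v]=X_i(v_i)
 +\sum_{j\in S\setminus\{i\}}\eps_{ij}\sigma_i'(v_i)Y_j(v_j)
 =\partial_iA_S(v).
\]
In particular $A_S$ is nondecreasing, so $A_S\ge0$ and we have a plan.

\item \emph{Its $w$-value is large.} Since $\E\int_0^{V_i}X_i=\E[h_iX_i]$, the
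$w$-value is
\[
 \sum_i\E\big[\psi_i^{\lambda_i}(V_i)X_i(V_i)\big]
 +\sum_{i<j}w_{ij}\eps_{ij}q_iq_j .
\]
The $i$th expectation is at least $R_i(\lambda_i)-t_i^2/\delta^2$, and
$\sum_it_i^2=2\theta^2\En(w)$. The second sum is at least
$\theta\eta\delta^4\En(w)/4$.
\end{enumerate}
The lemma follows with $c=\theta\eta\delta^4/8$.
\end{proof}

\subsection{General networks and the commission auction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:R},
\[
 \delta^3(1-\lambda)/2\le R_i(\lambda)-R_i(1)\le1-\lambda .
\]
So Lemmas~\ref{lem:dual}, \ref{lem:upper} and~\ref{lem:lower}, with
$a=\delta^3\min\{\eps/4,1/8\}$, give~\eqref{eq:main} and the first part
of~\eqref{eq:orders}.

Fix $m=m(\G)$ disjoint groups. Their union has at most $km$ members and meets
every group. So each fractional matching has $\sum_Sw_S\le km$ and
$\sum_i\lambda_i\le k^2m$. By Lemmas~\ref{lem:dual} and~\ref{lem:lower}
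and~\eqref{eq:R}, $u(\G)\ge\mu-k^2m$. Conversely, give weight $t\le1$ to each
of these $m$ groups. Lemma~\ref{lem:upper} with $a=\delta^3/8$ yields
\[
 u(\G)\le\mu-\frac{\delta^3}4\sum_i\lambda_i+K\En(w)
 \le\mu-\Big(\frac{\delta^3t}4-Kk^2t^2\Big)m .
\]
Take $t$ small in terms of $k$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:commission}]
Let $w^*$ minimize $\frac12\sum_i(1-\lambda_i)^2$. The optimality conditions
give multipliers $z_i\ge0$, zero for clients, such that on every edge
\[
 z_i+z_j\ge(1-\lambda_i^*)+(1-\lambda_j^*),
\]
with equality if $w^*_{ij}>0$. Hence no two clients are adjacent. If a broker
$j$ has $I_j\ne\emptyset$ then $z_j>0$, so $w^*$ puts no weight between $j$
and other brokers. Her whole unit of weight goes to clients with
$1-\lambda_i^*=z_j$. These have the least load in $I_j$, and so have
$s_i=e_j$. Therefore
\begin{equation}\label{eq:commissions}
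 \sum_{\text{brokers }j}e_j=\sum_{\text{clients }i}\lambda_i^*s_i .
\end{equation}

A client has utility zero, and a broker has $C_{\{j\}}=g_j+e_j\ge0$. On an
edge, in either version, $C_{\{i,j\}}$ equals $g_i(v_i)+g_j(v_j)$ plus a
constant. The constant is $e_j-s_i\ge0$ if $i$ is a client, and $e_i+e_j$ if
both are brokers. So we have an auction. In the additive version $C_i+C_j$
equals $g_i(v_i)+g_j(v_j)$ plus a function of the other reports, so truth is
dominant. In the multiplicative version all factors are nonnegative, so the
auction is safe. By~\eqref{eq:commissions} the customers' total expected
utility is $\sum_{i\in[n]}\lambda_i^*s_i$. As $s_i=\E[h(V_i)x_i]$, the profit
is $\sum_iR(\lambda_i^*)$.

For the second part, suppose that each $x_i$ depends only on $v_i$. Then
$C_S(v)=C_S(0)+\sum_{i\in S}\int_0^{v_i}x_i$, so
$\E C_S\ge\sum_{i\in S}\E[h(V_i)x_i]$. As in Lemma~\ref{lem:dual}, the profit
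is at most $\sum_iR(\lambda_i)$ for every $w$, and in particular for $w^*$.

Applied to the commission auction, this bound shows that $\lambda^*$ minimizes
$\sum_iR(\lambda_i)$ on the convex set of load vectors. By~\eqref{eq:R},
\[
 \frac{\delta^6}2\|\lambda-\lambda^*\|_2^2
 \le\sum_iR(\lambda_i)-\sum_iR(\lambda_i^*)
 \le\sqrt n\,\|\lambda-\lambda^*\|_2 .
\]
The lower bounds here and in~\eqref{eq:main} give the ``only if'' of the third
part. The upper bounds show that the stated condition implies
$u(\G)\le\sum_iR(\lambda_i^*)+\eps n+o(n)$ for every $\eps>0$.
\end{proof}

\subsection{Regular graphs and large groups}
From now on the distributions are identical, and $\rho(r)=r(1-F(r))$. Note
that a $d$-regular graph is a $(2,d)$-network.

\begin{lemma}\label{lem:safe}
Consider a plan on a $(k,d)$-network in which every $A_S$ is the same
symmetric function $A$. Then safe auctions earn arbitrarily close to
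$\sum_i\E[V_ix_i]-n\E A/k$.
\end{lemma}
\begin{proof}
Add a small positive constant to $A$, let $\bar A(v)=\E[A\mid V_1=v]$, and
choose the payments so that
\[
 C_i(v)=\frac{\bar A(v_i)}k\prod_{S\ni i}\frac{A(v_S)}{\bar A(v_i)}>0 .
\]
Given $V_S$, for a group $S\ni i$, the factors of the other groups are
independent with mean one. So $\E[C_i\mid V_S]=A/k$ and $C_S=A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We use that $h(p)=p$, $pf(p)=q$, $\rho'(p)=0$ and $\rho''(p)=-b$.

\emph{Upper bound.} Let $\ell^0,\ell^1$ be the cutoffs at $p$ and at
$a=\delta^3/8<p$, with fluxes $\tau^0\le\tau^1$. For an edge $S=\{i,j\}$,
multiply $A_S(v,v')$ by
\[
 \big(1-\ell^0(v')\big)+\big(1-\ell^1(v)\big)\ell^0(v')
 +\ell^1(v)\big(\ell^0(v')-\ell^1(v')\big)=1-\ell^1(v)\ell^1(v')\le1 .
\]
Apply~\eqref{eq:parts} to each term, and average over the two orders of the
edge. This gives $\E A_S\ge\E[x_i\varphi(V_i,V_j)+x_j\varphi(V_j,V_i)]$, where
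\[
 2\varphi(v,v')=\tau^0(v)+\tau^1(v)\ell^0(v')
 +\big(\tau^1(v)-\tau^0(v)\big)\ell^1(v').
\]
With $w\equiv1/d$, Lemma~\ref{lem:dual} gives $u(\G)/n\le\E(Y-N)_+$, where
\[
 Y=V-\tau^1(V),\qquad
 N=\tfrac12\tau^1(V)Z_0+\tfrac12\big(\tau^1(V)-\tau^0(V)\big)Z_1 .
\]
Here $V$ is one customer's valuation and $Z_s$ is the average of
$\ell^s(V_j)-1$ over her $d$ friends. We have $\E Z_0^2=q/((1-q)d)$. The
variable $\zeta=\max\{|Z_0|,|Z_1|\}$ is bounded and has $\E\zeta^4=O(d^{-2})$.

Write $(Y-N)_+=Y_+-N\ind{Y>0}+\Delta(Y,N)$. The function $\Delta(y,z)$ so
defined vanishes for $|y|\ge|z|$, is $1$-Lipschitz in $z$, and has
$\int\Delta(y,z)\,dy=z^2/2$. For $V\ge a$ we have $Y=\psi^1(V)$. For $V<a$ we
have $Y\le-\frac34\tau^1(V)$ by~\eqref{eq:steep}. Thus $\E Y_+=pq$. The middle
term has mean zero by independence.

Since $|N|\le\zeta\tau^1(V)$, for small $\zeta$ the term $\Delta(Y,N)$
vanishes unless $|V-p|=O(\zeta)$. In that range $N=pZ_0/2+O(\zeta^2)$, because
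both fluxes are Lipschitz and equal $p$ at $p$. Hence, as $\zeta\to0$,
\[
 \E[\Delta(Y,N)\mid Z_0,Z_1]
 =\frac{f(p)}{(\psi^1)'(p)}\cdot\frac{p^2Z_0^2}8+o(\zeta^2)
 =\frac{q^2Z_0^2}{8b}+o(\zeta^2).
\]
The error is bounded, so by the fourth moment estimate its mean is $o(1/d)$.
This proves the upper bound.

\emph{Lower bound.} We arrange that each pair of friends faces a random offer
of the kind studied in~\cite{mt}. The offers are made consistent by a
recursive distributional equation, as in the cavity method (cf.~\cite{ab}).
Let
\[
 \gamma=\frac q{2b(1-q)},\qquad \eps=\frac\gamma d,\qquad
 \chi(t)=(t+\eps)_+-t_+\in[0,\eps].
\]
Given a law on $[0,\eps]$, take independent samples $\xi_1,\xi_2,\ldots$ and
put
\[
 \Theta=p+d\,\E\xi_1-\xi_1-\cdots-\xi_{d-1}.
\]
Map the given law to that of $\chi(V-\Theta)$, with $V$ independent of
$\Theta$. This map is weakly continuous, so it has a fixed point by the
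Schauder--Tychonoff theorem. We use that law. Since $\Theta\to p$ in $L^2$ as
$d\to\infty$, we have $\P(V\ge\Theta)\to q$, and $\xi_1/\eps$ tends in law to
a Bernoulli variable with mean $q$.

For each ordered pair of friends the seller draws an independent copy
$\Theta_{ij}$ of $\Theta$. Customer $i$ receives an item if $v_i$ is at least
\[
 \Pi_i=p+d\,\E\xi_1-\sum_{j:\{i,j\}\in\G}\chi(v_j-\Theta_{ij}).
\]
Fix an edge $\{i,j\}$ and the two valuations. Let $s=v_i-\Theta$ and
$t=v_j-\Theta'$, with $\Theta,\Theta'$ independent copies. By the fixed point
property, $i$ and $j$ receive items with probabilities $\P(s+\chi(t)\ge0)$ and
$\P(t+\chi(s)\ge0)$. Now
\[
 U(s,t):=\max\{0,s,t,s+t+\eps\}=t_++(s+\chi(t))_+=s_++(t+\chi(s))_+
\]
is the utility of a pair offered single prices $\Theta,\Theta'$ and a bundle
discount $\eps$. As $\eps\ge0$, a union of optimal purchases is optimal. The
largest optimal purchase includes $i$'s item exactly when $s+\chi(t)\ge0$, and
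similarly for $j$. So $A(v_i,v_j)=\E U(s,t)$ defines a plan.

Moreover,
\[
 (s+\chi(t))_++(t+\chi(s))_+-U=U-s_+-t_+\ge\eps\ind{s\ge0,\,t\ge0}.
\]
Thus $\E A\le2\E(V_i-\Pi_i)_+-\eps\P(V\ge\Theta)^2$. By Lemma~\ref{lem:safe},
the supremum of the profit per customer over safe auctions is at least
\[
 \E\rho(\Pi_i)+\frac\eps2\P(V\ge\Theta)^2 .
\]
The variable $\Pi_i-p$ is bounded by $\gamma$. It has mean zero, variance
$(\gamma^2q(1-q)+o(1))/d$ and fourth moment $O(d^{-2})$. By Taylor's theorem
the last display equals
\[
 pq+\frac{\gamma q^2-b\gamma^2q(1-q)+o(1)}{2d}
 =pq+\frac{q^3+o(1)}{8b(1-q)d}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\emph{Upper bound.} If $\alpha=0$ then $\Psi(\alpha)=\E V$ and there is
nothing to prove. For $\alpha>0$ we use only that
$\liminf(\log d)/k\ge\alpha$. Let $\KL(\nu\|F)<\beta<\alpha$, and suppose that
$\ell=d\nu/dF$ is bounded above and away from zero. Apply~\eqref{eq:flow} with
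this $\ell$ and $w\equiv1/d$. Then $\Lambda_i$ is an average of $d$
independent likelihood ratios $\ell_{S,i}$.

We truncate them at $e^{\beta k}$, as in the analysis of importance
sampling~\cite{cd}. The discarded mean
$\E[\ell_{S,i}\ind{\ell_{S,i}>e^{\beta k}}]$ is the probability, under $\nu$,
that a sum of fewer than $k$ independent copies of $\log\ell(V)$ exceeds
$\beta k$. By Chebyshev's inequality this is $O(1/k)$. The average of the
truncated ratios has variance at most $e^{\beta k}/d\to0$. Hence
$\E|\Lambda_i-1|\to0$ uniformly in $i$, and the $i$th term of~\eqref{eq:flow}
is $\E[X_i(V)(V-\tau(V))]+o(1)$. Since $X_i$ is nondecreasing, it is almost
everywhere a mixture of threshold rules. Also
\[
 \int_r^1(v-\tau(v))f(v)\,dv=\rho(r)+\E_\nu(V-r)_+ .
\]
Therefore $\limsup u(\G)/n\le\max_r\{\rho(r)+\E_\nu(V-r)_+\}$.

Every $\nu$ with $\KL(\nu\|F)\le\alpha$ is a limit in total variation of
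distributions of this kind. To see this, average its density on dyadic
intervals, which does not increase relative entropy, and then mix in a little
of $F$. So $\limsup u(\G)/n\le\Psi(\alpha)$.

\emph{Lower bound.} Fix $\alpha'>\alpha$ and $\eta\in(0,1)$. The relative
entropy ball of radius $\alpha'$ is convex and weakly compact. By the minimax
theorem there is a distribution $\pi$ of prices in $[0,1]$ with
$\int\rho\,d\pi+z=\Psi(\alpha')$, where
\[
 g(v)=\int(v-r)_+\,d\pi(r),\qquad
 z=\min_{\KL(\nu\|F)\le\alpha'}\E_\nu g(V)\le\E g(V).
\]
Write $g'(v)=\pi([0,v])$, and note that $\E[Vg'(V)-g(V)]=\int\rho\,d\pi$.

Say that a group $S$ \emph{passes} if $\sum_{j\in S}g(v_j)\ge(k-1)z$. Let
$J(v)$ be the probability of this when one member has valuation $v$. Since
$g\ge0$, we have $1-J(v)\le\P(D)$, where $D$ is the event
$\sum_{j=1}^{k-1}g(V_j)<(k-1)z$. We bound $\P(D)$ by an argument of
Csisz\'ar~\cite{csiszar}. If $\P(D)>0$, let $\nu$ be the law of $V_1$ given
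$D$. Then $\E_\nu g<z$, so $\KL(\nu\|F)>\alpha'$. Superadditivity of relative
entropy with respect to a product measure gives $-\log\P(D)\ge(k-1)\alpha'$.
Thus $J=1-o(1/d)$ uniformly.

For large $k$, therefore,
\[
 x_i(v)=\frac{(1-\eta)g'(v_i)}{J(v_i)^{d-1}}
 \prod_{S\ni i}\ind{S\text{ passes}}
\]
lies in $[0,1]$. Given $V_S$, the other $d-1$ groups of a member $i$ pass
independently, so
$\E[x_i\mid V_S=v]=(1-\eta)g'(v_i)\ind{S\text{ passes}}$. These numbers form a
subgradient of the convex function
\[
 A(v)=(1-\eta)\Big(\sum_{j\in S}g(v_j)-(k-1)z\Big)_+,
\]
so we have a plan. Here $\E[V_ix_i]\to(1-\eta)\E[Vg'(V)]$, and
$\E A/k\to(1-\eta)(\E g(V)-z)$ by the law of large numbers. By
Lemma~\ref{lem:safe}, safe auctions earn $(1-\eta)\Psi(\alpha')-o(1)$ per
customer. Weak compactness and lower semicontinuity of relative entropy make
$\Psi$ right continuous. Let $\eta\downarrow0$ and $\alpha'\downarrow\alpha$.

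\emph{The two thresholds.} Given $\alpha>0$, let $\nu$ be $F$ conditioned on
$[0,t]$, with $t<1$ so close to $1$ that $\KL(\nu\|F)\le\alpha$. The
continuous function $\rho(r)+\E_\nu(V-r)_+$ equals $\E_\nu V<\E V$ at $r=0$.
For $r>0$ it is at most $\E[V\ind{V\ge r}]<\E V$. So $\Psi(\alpha)<\E V$. By
the upper bound, applied along a subsequence, $u(\G)/\mu\to1$ forces
$\log d=o(k)$. The converse is the case $\alpha=0$.

Let $F$ be uniform. Taking $r=1/2$ shows that $\Psi(\alpha)\ge1/4$, and that
equality requires a $\nu$ supported on $[0,1/2]$. This needs $\alpha\ge\log2$.
Conversely, the uniform law on $[0,1/2]$ has relative entropy $\log2$ and
gives $\max_r\{r(1-r)+(1/2-r)_+^2\}=1/4$.
\end{proof}

\section{Conclusion}
In this model, adding a group to a network can only lower the optimal profit,
since it adds constraints. With small groups the seller approaches full
surplus when a few customers meet every group, and gains little when trust is
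spread widely and evenly. Two questions remain.

\subsection{Small degrees}
Outside the regimes of Theorems~\ref{thm:commission}--\ref{thm:large} we have
found the order of the gain and of the shortfall, but no exact optimum. A
single edge is already the problem of selling two goods to one buyer, for
which no general closed form is known. Can the cycle be solved exactly for
uniform valuations?

\subsection{Better informed groups and limited rebates}
Our groups act on their own valuations only. If members also pass on what they
learn in other groups then there are more constraints, so our upper bounds
persist, but our lower bounds may not. The commission auction offers dominant
strategies in one version and safety in the other, and our safe auctions may
pay very large rebates with small probability. What is the optimal profit when
both properties are required, or when rebates are capped?

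\end{document}
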